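# HOW MUCH ANISOTROPY CAN CHOLESKY SMOOTHING CREATE? WORST-CASE CONDITION NUMBERS OF FRÉCHET MEANS, WITH APPLICATION TO DIFFUSION TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial smoothing under the Cholesky distance replaces a symmetric positive definite (SPD) matrix by a weighted Fréchet mean over its neighborhood. We ask how anisotropic the output can be when no input is very anisotropic. Let $A_d(\kappa)$ be the largest condition number of such a mean, over nonnegative weights and $d\times d$ inputs with condition number at most $\kappa$. We prove that $A_d(\kappa)$ has order $\sqrt\kappa\,k^{-d}$, uniformly for $d\ge3$ and $\kappa$ bounded away from 1. Here $k<1$ is Jacobi's elliptic modulus with nome $1/\kappa$. The exponential rate in $d$ is attained by the midpoint of two explicit matrices, and the same pair gives exponential growth for the log-Cholesky mean. For nearly isotropic inputs and $d\to\infty$, we find a sharp transition at $(\log d)(\log\kappa)=\pi^2$ and the exact limit below it. In low dimensions, $A_2(\kappa)=\kappa$, while $A_3(\kappa)\sim16\kappa^2/729$ as $\kappa\to\infty$.

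*Keywords and phrases:* Cholesky distance, Condition number, Conformal mapping, Diffusion tensor imaging, Fréchet mean, Smoothing.

## 1 Introduction

Diffusion tensor imaging (DTI) records a $3\times3$ SPD matrix at each voxel. Unequal eigenvalues are read as evidence of oriented tissue, so it matters whether a processing step can make them more unequal. A scale-free measure of this anisotropy is the condition number, the ratio of the largest eigenvalue to the smallest. For larger SPD responses, such as connectivity matrices, it also governs the stability of inversion.

Our question comes from the two-stage Fréchet regression of Yan et al. (2024). Their second stage smooths fitted tensors across adjacent voxels. They adopt the Cholesky distance because the smoother then has a closed form: average the Cholesky factors and multiply out. One expects an average to be no more anisotropic than its most anisotropic input. Is that true of this smoother, and if not, how badly can it fail?

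In the existing literature, means of SPD matrices are compared mainly through invariance, determinants and estimation error. Dryden, Koloydenko and Zhou (2009) compare the Cholesky mean with several others, and Carmichael et al. (2013) analyze Euclidean, log-Euclidean and affine-invariant smoothers. Lin (2019) shows that the Cholesky mean can inflate determinants and introduces the log-Cholesky mean to prevent this. The closest quantitative work concerns perturbations of the factorization, whose sensitivity in spectral norm grows like $\log d$ (Drmač, Omladič and Veselić, 1994; Edelman and Mascarenhas, 1995). These results do not determine the conditioning of a mean, and we know of no earlier work that does.

We answer the question in two stages. In Stage I, we show that a bound on the condition number forces a *linear* matrix inequality on the Cholesky factor. Being linear, the inequality survives averaging. In Stage II, we construct two matrices showing that it is optimal. Both stages rest on Schwarz's conformal map between a disc and an ellipse, which Crouzeix (2004) used for a different matrix problem. We also use the standard test vector for triangular Toeplitz matrices (Reichel and Trefethen, 1992).

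Section 2 gives the two stages and the main theorems. Section 3 evaluates the bounds, Section 4 treats diffusion tensors, and Section 5 concludes. All proofs are in Supplements A–D.

## 2 Method

### 2.1 Background

Write $\|M\|$ for the spectral norm and $\operatorname{cond}(M)=\|M\|\|M^{-1}\|$. Each SPD matrix is $Y=R^TR$ for a unique upper triangular $R$ with positive diagonal. For weights $w_i\ge0$ summing to one, the Fréchet mean of $Y_i=R_i^TR_i$ under the Cholesky distance is

$$\bar Y=\Big(\sum_i w_iR_i\Big)^T\Big(\sum_i w_iR_i\Big).\tag{2.1}$$

This is the smoother in Lemma 3 of Yan et al. (2024).

**DEFINITION 1.** *For $\kappa>1$, let $A_d(\kappa)$ be the supremum of $\operatorname{cond}(\bar Y)$ over all such weights and all finite families of $d\times d$ SPD matrices with $\operatorname{cond}(Y_i)\le\kappa$.*

The definition covers every neighborhood, every nonnegative kernel and any number of smoothing passes. For the Euclidean, log-Euclidean and symmetric square root means, the corresponding supremum is $\kappa$. The reason is that $\lambda_{\max}$ is convex and $\lambda_{\min}$ is concave on symmetric matrices.

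Put $\rho=\kappa^{1/4}$. Let $\mathcal T_d$ be the set of real upper triangular $d\times d$ matrices with positive diagonal and singular values in $[1/\rho,\rho]$. Let $\Omega_d$ be its convex hull. Each admissible $R_i$ is a positive multiple of a member of $\mathcal T_d$, so

$$A_d(\kappa)=\sup_{M\in\Omega_d}\operatorname{cond}(M)^2.\tag{2.2}$$

The elliptic modulus with nome $1/\kappa$ is

$$k=k(\kappa)=\frac4{\sqrt\kappa}\prod_{n\ge1}\left(\frac{1+\kappa^{-2n}}{1+\kappa^{1-2n}}\right)^4.\tag{2.3}$$

It decreases from 1 to 0 as $\kappa$ increases from 1 to $\infty$. The complete elliptic integrals $K,K'$ of the first kind, with moduli $k$ and $\sqrt{1-k^2}$, satisfy $\pi K'/K=\log\kappa$. Throughout, $\tau=\sqrt k$.

Let $\mathcal E$ be the interior of the ellipse $\{(\lambda+\lambda^{-1})/2:|\lambda|=\rho\}$, whose foci are $\pm1$. Let $f$ map the unit disc conformally onto $\mathcal E$, with $f(0)=0$ and $f'(0)>0$. This map is odd, is real and increasing on $(-1,1)$, and extends holomorphically across the unit circle. Schwarz's formula (Szegő, 1950; Nehari, 1952, Chapter VI) gives

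$$f(r)=\sin\left(\frac{\pi}{2K}\int_0^{r/\tau}\frac{dt}{\sqrt{(1-t^2)(1-k^2t^2)}}\right),\qquad 0\le r\le\tau.\tag{2.4}$$

In particular, $f(\tau)=1$.

### 2.2 Stage I: A constraint that survives averaging

For upper triangular $R=(r_{ij})$, let $R(z)$ be the upper triangular matrix with entries $r_{ij}z^{j-i}$. For $0<z<1$, this damps the entries according to their distance from the diagonal.

**LEMMA 1.** *Let $R\in\mathcal T_d$, $0\le r<1$ and $F=R(r)$. Then $\|F\|,\|F^{-1}\|\le\rho$ and*

$$\|F-F^T+F^{-T}-F^{-1}\|\le4f(r).\tag{2.5}$$

*If $r<\tau$, then $F+F^T$ is positive definite.*

The last conclusion passes to all of $\Omega_d$, and the radius $\tau$ does not depend on $d$.

### 2.3 Stage II: An extremal pair

For a power series $\varphi(z)=\sum_j\varphi_jz^j$, let $T_d(\varphi)$ be the $d\times d$ upper triangular Toeplitz matrix with entries $\varphi_{j-i}$. Let $S=\operatorname{diag}(1,-1,1,\ldots)$. Define

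$$B(z)=\frac{\tau+z}{1+\tau z},\qquad \chi(z)=\left(\frac{1-f(z)^2}{B(z)B(-z)}\right)^{1/2},\qquad h=B\chi .$$

In the closed disc, the numerator and denominator defining $\chi$ both have simple zeros at $\pm\tau$ and no others. Hence the branch with $\chi(0)=1/\tau$ is holomorphic, even and zero-free there, and has real coefficients. Set

$$R_\pm=T_d(h)\pm S\,T_d(f),\qquad Y_\pm=R_\pm^TR_\pm.\tag{2.6}$$

**LEMMA 2.** *The matrices $R_\pm$ belong to $\mathcal T_d$ and have unit diagonal. The equally weighted mean (2.1) of $Y_+$ and $Y_-$ satisfies*

$$\operatorname{cond}(\bar Y)\ge\kappa^{-1/2}(k^{-d}-1).$$

Averaging cancels the second term in (2.6). What remains is a Toeplitz matrix whose symbol $h$ vanishes at $-\tau$, inside the disc. Both lemmas are proved in Supplement A.

### 2.4 Theoretical Properties

The two stages give the same exponential rate. A modification of (2.6) at the first and last coordinates also gives the correct dependence on $\kappa$.

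**THEOREM 1.** *For all $d\ge1$ and $\kappa>1$, with $k$ as in (2.3),*

$$\frac{k^{-d}-1}{\sqrt\kappa}\ \le\ A_d(\kappa)\ \le\ \frac{16\sqrt\kappa\;k^{-d}}{(1-\sqrt k)^2}.\tag{2.7}$$

*In particular, $\lim_{d\to\infty}A_d(\kappa)^{1/d}=1/k$. Moreover, for each $\kappa_0>1$ there are $c,C>0$, depending only on $\kappa_0$, such that*

$$c\sqrt\kappa\,k^{-d}\le A_d(\kappa)\le C\sqrt\kappa\,k^{-d}\qquad\text{for all } d\ge3,\ \kappa\ge\kappa_0.\tag{2.8}$$

Thus no fixed bound $\kappa>1$ on the inputs prevents exponential growth in $d$. For fixed $d\ge3$, the order as $\kappa\to\infty$ is $\kappa^{(d+1)/2}$.

**REMARK 1.** The log-Cholesky mean averages the off-diagonal entries of the factors arithmetically and the diagonal entries geometrically. Since $R_\pm$ have unit diagonal, it coincides with (2.1) on $Y_\pm$, and Lemma 2 applies to it unchanged. Here both inputs and their mean have determinant one, so control of the determinant does not remove the effect.

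Equal weights are not needed. The next result identifies the critical weight for a single discordant matrix.

**PROPOSITION 1.** *Consider two SPD matrices with eigenvalues in $[\kappa^{-1/2},\kappa^{1/2}]$ and fixed weights $t,1-t$, where $0<t\le1/2$.*

*(a) If $t<1/(1+\sqrt\kappa)$, then $\operatorname{cond}(\bar Y)\le\kappa\{1-t(1+\sqrt\kappa)\}^{-2}$ in every dimension.*

*(b) If $t>1/(1+\sqrt\kappa)$, then $\operatorname{cond}(\bar Y)$ grows exponentially in $d$ for the pair $Y_\pm$.*

Theorem 1 and Proposition 1 are proved in Supplement B. We next determine how close to isotropy the inputs must be for every mean to stay well conditioned. The proof is in Supplement C.

**THEOREM 2.** *Let $d\to\infty$ and $\kappa=\kappa_d>1$, with $(\log d)(\log\kappa)\to x\in[0,\infty]$. Then*

$$A_d(\kappa)\longrightarrow\begin{cases}\sec^2\!\big(x/(2\pi)\big),&x<\pi^2,\\ \infty,&x\ge\pi^2.\end{cases}$$

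## 3 Numerical Illustration

Table 1 evaluates (2.3) and Lemma 2. For example, two $20\times20$ matrices with condition number at most 100 can have a midpoint with condition number above $10^7$.

TABLE 1. *Growth factor per dimension, and lower bounds on $\log_{10}\operatorname{cond}(\bar Y)$ for the midpoint of $Y_\pm$.*

| $\kappa$ | $1/k$ | $d=20$ | $d=100$ |
|---|---|---|---|
| 10 | 1.116 | 0.4 | 4.2 |
| 100 | 2.600 | 7.3 | 40.5 |
| 1000 | 7.937 | 16.4 | 88.4 |

## 4 Application: Diffusion Tensors

The dimension used in DTI is the first in which smoothing can raise the condition number above that of every input. The proof is in Supplement D.

**THEOREM 3.** *For every $\kappa>1$, we have $A_2(\kappa)=\kappa$, $A_3(\kappa)>\kappa$, and*

$$\frac{16}{729}\,\kappa^2\le A_3(\kappa)\le\frac{16}{729}\,\kappa^2\Big(1+\frac2{\sqrt\kappa}\Big)^6.$$

The limiting constant is attained by two cylindrically symmetric tensors that are mirror images of each other. For a small example of this type, take the factors

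$$\begin{pmatrix}2&\pm3&6\\0&2&\pm3\\0&0&2\end{pmatrix}.$$

Both tensors have eigenvalues $(64,1,1)$. Their midpoint has eigenvalues close to $(43.6,\,4,\,0.367)$ and condition number about 119.

Midpoints occur under the default smoother of Yan et al. (2024), which gives weight 1 to the center and weight $1/2$ to each of 26 neighbors. It suffices that the center and 12 neighbors carry one tensor and the remaining 14 carry the other.

**REMARK 2.** Fractional anisotropy (FA) can also increase. The factors $\left(\begin{smallmatrix}\epsilon&\pm1\\0&\epsilon\end{smallmatrix}\right)\oplus1$ give two tensors that both converge to $\operatorname{diag}(0,1,1)$ as $\epsilon\downarrow0$, with FA tending to $1/\sqrt2$. Their midpoint is $\operatorname{diag}(\epsilon^2,\epsilon^2,1)$, whose FA tends to 1.

## 5 Conclusion

We determined the worst-case anisotropy produced by Cholesky smoothing, up to constant factors, for $d\ge3$ and $\kappa$ bounded away from 1. Replacing the Cholesky factor by the symmetric square root retains a closed-form smoother and never raises the condition number above the largest input value.

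Our results concern nonnegative weights, so the upper bounds do not cover the signed weights of global Fréchet regression. They are also worst-case results and do not say how often large increases occur in data. That question remains open, as does the exact value of $A_3(\kappa)$.

## SUPPLEMENTARY MATERIAL

### Supplement A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** For $z\ne0$, we have $R(z)=D_z^{-1}RD_z$ with $D_z=\operatorname{diag}(1,z,\ldots,z^{d-1})$. Hence $R(z)^{-1}=(R^{-1})(z)$ is a polynomial in $z$. On $|z|=1$, the matrix $R(z)$ has the same singular values as $R$. The maximum principle gives the two norm bounds.

For real unit vectors $u,v$, define the polynomial

$$\phi_{u,v}(z)=\tfrac12\{v^TR(z)u+u^TR(z)^{-1}v\}.$$

Let $|z|=1$, $G=R(z)$ and $\alpha\in\mathbb R$. Conjugating the second term and using the singular value decomposition of $G$,

$$\operatorname{Re}\{e^{i\alpha}\phi_{u,v}(z)\}=\tfrac12\operatorname{Re}\,v^T\{e^{i\alpha}G+e^{-i\alpha}(G^{-1})^*\}u\le\tfrac12\max_{1/\rho\le\sigma\le\rho}|e^{i\alpha}\sigma+e^{-i\alpha}\sigma^{-1}|.$$

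The squared modulus is $\sigma^2+\sigma^{-2}+2\cos2\alpha$, which is largest at $\sigma=\rho$. Also,

$$\tfrac12|e^{i\alpha}\rho+e^{-i\alpha}\rho^{-1}|=\max_{|\lambda|=\rho}\operatorname{Re}\{e^{i\alpha}(\lambda+\lambda^{-1})/2\},$$

which is the support function of $\mathcal E$. By the maximum principle and convexity, $\phi_{u,v}$ maps the disc into $\overline{\mathcal E}$. So does

$$\psi(z)=\tfrac12\{\phi_{u,v}(z)+\phi_{v,-u}(z)\}=\tfrac14v^T\{R(z)-R(z)^T+R(z)^{-T}-R(z)^{-1}\}u .$$

Since $R(0)$ is diagonal, $\psi(0)=0$. By the open mapping theorem, $\psi$ maps the open disc into $\mathcal E$. The Schwarz lemma gives $|f^{-1}(\psi(r))|\le r$. As $\psi(r)$ is real, it follows that $|\psi(r)|\le f(r)$. Maximizing over $u,v$ proves (2.5).

Now suppose that $F+F^T$ is singular, with real unit null vector $u$. Write $Fu=sv$, where $s>0$ and $\|v\|=1$. Then

$$F^Tu=-sv,\qquad F^{-1}v=u/s,\qquad F^{-T}v=-u/s.$$

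Therefore

$$v^T(F-F^T+F^{-T}-F^{-1})u=2(s+s^{-1})\ge4 .$$

By (2.5), $f(r)\ge1$, so $r\ge\tau$. The matrix $R(r)+R(r)^T$ is positive definite at $r=0$ and nonsingular on $[0,\tau)$. By continuity it is positive definite on that interval. ∎

We use two standard facts about Toeplitz matrices. The map $T_d$ is multiplicative. A finite or infinite Toeplitz matrix, with scalar or matrix symbol, has norm at most the supremum of the symbol's norm on the unit circle.

If $\varphi$ is holomorphic with $|\varphi|\le b$ on the disc, and $0<|z|<1$, these facts give

$$\sigma_{\min}(T_d(\varphi))\le|\varphi(z)|+b\,(|z|^{-2d}-1)^{-1/2}.\tag{A.1}$$

Indeed, $(z^j)_{j\ge0}$ is an eigenvector of the infinite upper triangular Toeplitz matrix, with eigenvalue $\varphi(z)$. Split it into its first $d$ coordinates $y$ and its tail $y'$. Then $\|T_d(\varphi)y-\varphi(z)y\|\le b\|y'\|$, and $\|y'\|/\|y\|=(|z|^{-2d}-1)^{-1/2}$.

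**Proof of Lemma 2.** Write $T=T_d$ and $\hat h(z)=h(-z)$. By construction,

$$h\hat h=1-f^2,\qquad h(0)=1,\qquad h(-\tau)=0.$$

Together with $f(0)=0$, this shows that $R_\pm$ have unit diagonal.

On the unit circle, $|B|=1$ and $f=(\lambda+\lambda^{-1})/2$ for some $|\lambda|=\rho$. Hence, on the circle,

$$|h|=|\hat h|=|\chi|=|\lambda-\lambda^{-1}|/2.\tag{A.2}$$

Consider the symbols

$$\Phi_\pm=\begin{pmatrix}h&\mp f\\ \pm f&\hat h\end{pmatrix}.$$

They have determinant 1. On the circle their squared Frobenius norm is

$$\tfrac12\big(|\lambda-\lambda^{-1}|^2+|\lambda+\lambda^{-1}|^2\big)=\rho^2+\rho^{-2}.$$

Their singular values there are therefore $\rho$ and $1/\rho$.

Apply $T$ to each entry of $\Phi_\pm$. The resulting $2d\times2d$ matrix is block Toeplitz after a permutation of coordinates, so its norm is at most $\rho$. Since $ST(h)S=T(\hat h)$ and $ST(f)=-T(f)S$, it sends $(y,Sy)$ to $(R_\pm y,SR_\pm y)$. Thus $\|R_\pm\|\le\rho$.

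For real $\gamma$, put $Q_\gamma=T(h)+\gamma ST(f)$. The same identities give $SQ_\gamma S=T(\hat h)-\gamma ST(f)$ and

$$Q_\gamma\,(SQ_\gamma S)=T(h\hat h+\gamma^2f^2)=T\{1-(1-\gamma^2)f^2\}.\tag{A.3}$$

Taking $\gamma=\pm1$ shows that $R_\pm^{-1}=SR_\pm S$. Hence $\|R_\pm^{-1}\|\le\rho$, and $R_\pm\in\mathcal T_d$.

The average of $R_+$ and $R_-$ is $T(h)$, which has norm at least 1. By (A.1) with $z=-\tau$ and $b=\rho$,

$$\sigma_{\min}(T(h))^2\le\sqrt\kappa/(k^{-d}-1).$$

This gives the stated bound. ∎

### Supplement B: Proofs of Theorem 1 and Proposition 1

**Proof of (2.7).** The lower bound is Lemma 2. For the upper bound, let $M\in\Omega_d$. By Lemma 1, linearity and continuity, $M(\tau)+M(\tau)^T$ is positive semidefinite. With $G=M(\tau)^{-1}$, so is

$$G+G^T=G\{M(\tau)+M(\tau)^T\}G^T.$$

The diagonal entries of a member of $\mathcal T_d$ are its eigenvalues, so they are at least $1/\rho$. The same lower bound holds for $M$, which gives $G_{ii}\le\rho$. Since $G$ is triangular, the $2\times2$ principal minors of $G+G^T$ yield $|G_{ij}|\le2\rho$. Equivalently,

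$$|(M^{-1})_{ij}|\le2\rho\,\tau^{-(j-i)},\qquad i\le j.$$

A matrix supported on one diagonal has norm equal to its largest absolute entry. Summing over diagonals,

$$\|M^{-1}\|\le\frac{2\rho\,\tau^{1-d}}{1-\tau}.$$

As $\|M\|\le\rho$, (2.2) gives $A_d(\kappa)\le4\kappa k^{1-d}/(1-\tau)^2$. Finally, $k\le4/\sqrt\kappa$ by (2.3). ∎

**Proof of (2.8).** The upper bound follows from (2.7). So does the lower bound on any compact range $\kappa_0\le\kappa\le\kappa_1$. It remains to treat $\rho$ larger than an absolute constant, uniformly in $d\ge3$.

Since $\chi$ is zero-free, (A.2) and the maximum and minimum modulus principles give

$$(\rho-\rho^{-1})/2\le|\chi|\le(\rho+\rho^{-1})/2\tag{B.1}$$

on the closed disc. At $z=0$, this shows that $\rho\tau\ge1$ and that $\rho\tau\to2$ as $\rho\to\infty$.

For $d=3$, we have $\sqrt\kappa\,k^{-3}\le\kappa^2$. The claim then follows from Theorem 3, whose proof is independent of this one.

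Let $d\ge4$, and write $1/h=\sum_jg_jz^j$ near zero. The only pole of $1/h$ in the closed disc is $-\tau$, with residue $(1-\tau^2)/\chi(-\tau)$. Integrating $z^{-j-1}/h(z)$ around the unit circle gives

$$|g_j|\ge\frac{1-\tau^2}{\tau|\chi(-\tau)|}\,\tau^{-j}-\frac2{\rho-\rho^{-1}} .$$

By (B.1), the coefficient of $\tau^{-j}$ tends to 1 as $\rho\to\infty$. Put $\epsilon=\rho^{-1/2}$, and note that $|h_j|\le\rho$. For all sufficiently large $\rho$, simultaneously for all $j\ge1$,

$$|g_j|\ge\tau^{-j}/2,\qquad|g_j-\epsilon h_j|\ge\tau^{-j}/4.\tag{B.2}$$

Define

$$M_1=\rho^{-1}\oplus T_{d-2}(h)\oplus\rho^{-1},\qquad M_2=\begin{pmatrix}\epsilon&\rho/2\\0&1/\epsilon\end{pmatrix}\oplus T_{d-4}(h)\oplus\begin{pmatrix}1/\epsilon&\rho/2\\0&\epsilon\end{pmatrix},$$

where $T_0$ is empty. For $\rho\ge2$, the two displayed $2\times2$ blocks have determinant 1 and Frobenius norm at most $\rho$, so they lie in $\mathcal T_2$. By Lemma 2, each of $M_1,M_2$ is the average of two members of $\mathcal T_d$. Hence $M=M_1+\epsilon M_2$ is a positive multiple of a member of $\Omega_d$.

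We compute the upper right entry of $M^{-1}$. For a block triangular matrix with scalar corners,

$$\begin{pmatrix}a&p^T&b\\0&W&q\\0&0&a'\end{pmatrix}^{-1}\quad\text{has upper right entry}\quad\frac{p^TW^{-1}q-b}{aa'}.\tag{B.3}$$

Put $j=d-3$. Applied to $T_{d-2}(h)$, whose inverse is $T_{d-2}(1/h)$, this gives $p^TT_{d-4}(h)^{-1}q=g_j+h_j$.

The central block of $M$, on indices $2,\ldots,d-1$, has the same $p,q$ and $b=h_j$. It has $a=a'=2$ and $W=(1+\epsilon)T_{d-4}(h)$. Its inverse therefore has upper right entry

$$\frac14\Big(\frac{g_j+h_j}{1+\epsilon}-h_j\Big)=\frac{g_j-\epsilon h_j}{4(1+\epsilon)}.$$

Outside this block, the only nonzero entries of $M$ are $M_{11}=M_{dd}=2/\rho$ and $M_{12}=M_{d-1,d}=\sqrt\rho/2$. Applying (B.3) again and using (B.2),

$$|(M^{-1})_{1d}|=\frac{\rho^3}{16}\cdot\frac{|g_j-\epsilon h_j|}{4(1+\epsilon)}\ge2^{-9}\rho^3\tau^{3-d}.$$

Also $\|M\|\ge|M_{23}|=|h_1|=|g_1|\ge1/(2\tau)$. Consequently,

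$$A_d(\kappa)\ge2^{-20}(\rho\tau)^4\rho^2k^{-d}\ge2^{-20}\sqrt\kappa\,k^{-d}.\qquad∎$$

**Proof of Proposition 1.** In (a), the averaged factor has norm at most $\rho$ and smallest singular value at least $(1-t)/\rho-t\rho>0$. Squaring the ratio gives the bound.

In (b), the averaged factor is $Q_\gamma$ with $1-\gamma^2=4t(1-t)$. Put $s=\sqrt{(1-t)/t}$, so that $1\le s<\rho$. There is $z\in(0,1)$ with

$$f(z)=\frac{s+s^{-1}}2=\frac1{2\sqrt{t(1-t)}}.$$

The symbol on the right of (A.3) vanishes at $z$ and is bounded by $1+\rho^2$. By (A.1) and (A.3),

$$\sigma_{\min}(Q_\gamma)^2\le(1+\rho^2)(z^{-2d}-1)^{-1/2}.$$

Since $\|Q_\gamma\|\ge1$ and $z$ does not depend on $d$, the claim follows. ∎

### Supplement C: Proof of Theorem 2

First let $x<\pi^2$, so that $\kappa,\rho\to1$. Put $\theta=x/(2\pi)<\pi/2$.

**Step 1: the conformal map.** We show that if $r=r_d<1$ satisfies $\log\{1/(1-r)\}\sim\log d$, then

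$$r<\tau\ \text{ eventually},\qquad f(r)\to\sin\theta.\tag{C.1}$$

As $k\to1$, the standard expansions give $K'\to\pi/2$ and $K=\log(4/\sqrt{1-k^2})+o(1)$. Together with $\pi K'/K=\log\kappa$, they yield

$$\log\frac1{1-\tau}\sim2K\sim\frac{\pi^2}{\log\kappa}.$$

Since $x<\pi^2$, it follows that $1-\tau=o(1-r)$. The integral in (2.4) lies between $\operatorname{artanh}(r\tau)$ and $\operatorname{artanh}(r/\tau)$, and both are asymptotic to $\frac12\log d$. The argument of the sine therefore tends to $x/(2\pi)$. This proves (C.1).

**Step 2: the upper bound.** Take $r=1-1/(d\log d)$. For $R\in\mathcal T_d$, write $F=R(r)=P+N$, with $P$ symmetric and $N$ skew-symmetric. The singular values of $F$ lie in $[1/\rho,\rho]$, so $\|F^{-T}-F\|\le\rho-\rho^{-1}$. By (2.5) and (C.1),

$$\|N\|\le f(r)+(\rho-\rho^{-1})/2=\sin\theta+o(1).$$

Moreover,

$$P^2+N^TN=\tfrac12(F^TF+FF^T)\succeq\rho^{-2}I.$$

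Lemma 1 shows that $P$ is positive definite. Hence $P\succeq(\cos\theta-o(1))I$, uniformly over $\mathcal T_d$.

This inequality passes to convex combinations, so $\sigma_{\min}(M(r))\ge\cos\theta-o(1)$ uniformly over $M\in\Omega_d$. Since $M=D_rM(r)D_r^{-1}$ and $\operatorname{cond}(D_r)=r^{1-d}\to1$, we obtain $\|M^{-1}\|\le\sec\theta+o(1)$. With $\|M\|\le\rho\to1$, this gives $\limsup A_d(\kappa)\le\sec^2\theta$.

**Step 3: the lower bound.** Take $r=1-(\log d)/d$, so that $r^d\to0$. The function $B$ is positive and increasing on $(-\tau,1)$. Thus, for large $d$,

$$h(-r)^2=\{1-f(r)^2\}\frac{B(-r)}{B(r)}\le1-f(r)^2\to\cos^2\theta.$$

By (A.1) at $z=-r$, we have $\sigma_{\min}(T_d(h))\le\cos\theta+o(1)$. Since $T_d(h)\in\Omega_d$ has norm at least 1, $\liminf A_d(\kappa)\ge\sec^2\theta$.

**Step 4: the case $x\ge\pi^2$.** For each $0<x'<\pi^2$, eventually $\kappa\ge\exp(x'/\log d)$. As $A_d$ is nondecreasing in $\kappa$, the case already proved gives $\liminf A_d(\kappa)\ge\sec^2(x'/(2\pi))$. Let $x'\uparrow\pi^2$. ∎

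### Supplement D: Proof of Theorem 3

A single input shows that $A_d(\kappa)\ge\kappa$ for $d\ge2$. Put $\ell=\sqrt\kappa$.

**Upper bounds.** The sum of the singular values $\sigma_1\ge\cdots\ge\sigma_d$ is a norm, hence convex. On upper triangular matrices with positive diagonal, $(\det M)^{1/d}$ is the geometric mean of the diagonal, hence concave. So any inequality

$$\sigma_1+\cdots+\sigma_d\le c\,(\sigma_1\cdots\sigma_d)^{1/d}\tag{D.1}$$

that holds on $\mathcal T_d$ also holds on $\Omega_d$.

For $d=2$ and $c=\rho+\rho^{-1}$, (D.1) is equivalent to $\sigma_1/\sigma_2\le\ell$. This proves $A_2(\kappa)=\kappa$.

For $d=3$, take $c^3=(\ell+2)^3/\ell$. By homogeneity and convexity, it is enough to check (D.1) at the vertices of $[1,\ell]^3$. Equality holds at $(\ell,1,1)$. The constant vertices satisfy it because $c\ge3$. The vertex $(\ell,\ell,1)$ satisfies it because

$$\ell(\ell+2)^3-(2\ell+1)^3=(\ell-1)^3(\ell+1)\ge0.$$

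For $M\in\Omega_3$, the arithmetic–geometric mean inequality now gives

$$\operatorname{cond}(M)=\frac{\sigma_1^2\sigma_2}{\det M}\le\frac4{27}\,\frac{(\sigma_1+\sigma_2)^3}{\det M}\le\frac4{27}\,\frac{(\ell+2)^3}{\ell}.$$

Squaring gives the upper bound on $A_3(\kappa)$.

**The quadratic lower bound.** For $\ell<3/2$, it follows from $A_3(\kappa)\ge\kappa$. Otherwise, put $a=\sqrt{3/2}$ and $b=(2\ell^2/9-1/2)^{1/2}$, and consider the factors

$$\begin{pmatrix}a&\pm b&\ell/3\\0&2\ell/3&\pm b\\0&0&a\end{pmatrix}.$$

Reversing the columns gives symmetric matrices with characteristic polynomial

$$\lambda^3-\ell\lambda^2-\lambda+\ell=(\lambda-\ell)(\lambda^2-1).$$

Both factors therefore have singular values $(\ell,1,1)$. Their average $M$ has $\|M\|\ge2\ell/3$ and $|(M^{-1})_{13}|=2\ell/9$. Hence $\operatorname{cond}(M)^2\ge16\kappa^2/729$.

**Strict inequality for every $\kappa>1$.** Let $w=(1,1)^T/\sqrt2$ and $v=(1,-1,0)^T/\sqrt2$, and take

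$$Y_1=\operatorname{diag}(1,1,\kappa),\qquad Y_2=\{I_2+(\kappa-1)ww^T\}\oplus\kappa.$$

Both have condition number $\kappa$. Their factors satisfy $R_1v=v$ and $\|R_2v\|=1$. The second diagonal entry of $R_2$ is $\sqrt{2\kappa/(\kappa+1)}>1$, so $R_2v\ne v$. It follows that $\|(R_1+R_2)v/2\|<1$. The midpoint thus has an eigenvalue below 1, and it retains the eigenvalue $\kappa$. ∎
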